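# Transferring linear rates from monotone equations to monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that adding an arbitrary maximal monotone operator $B$ to an equation $F(x)=0$ does not change the attainable linear rates. The operator $F$ ranges over any class of monotone $L$-Lipschitz operators on Hilbert spaces that contains a positive multiple of the identity and is closed under translations, rescalings, direct sums, compressions and limits. Suppose that a method with constant coefficients and $m$ parallel evaluations per iteration solves the equations of the class uniformly at rate $q$. Then, for every $r\in(q,1)$, a splitting method with $m$ evaluations and one resolvent per iteration solves all the inclusions $0\in F(x)+B(x)$ at rate $r$, with an explicit constant. It follows that, in infinite dimension, equations, variational inequalities and inclusions have the same optimal deterministic rate per round of parallel evaluations. Without strong monotonicity, residual bounds transfer with a logarithmic loss in the number of rounds. Applications include the exact optimal rate for affine $F$ with a prescribed convex numerical range in the open right half-plane.

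**Key words** monotone inclusion, splitting method, monotone variational inequalities, linear convergence, oracle complexity.

**AMS subject classifications** 47H05, 90C33, 65K15, 90C60

## 1 Introduction

Let $F$ be a monotone Lipschitz operator on a real Hilbert space $H$, and let $B$ be maximal monotone. We compare the inclusion

$$0\in F(x)+B(x) \tag{1}$$

with its simplest special case,

$$F(x)=0. \tag{2}$$

Between them lie the variational inequalities, in which $B$ is a normal cone. A splitting method for (1) uses values of $F$ and of the resolvents $(I+\alpha B)^{-1}$.

Dong [2] proved that a family of projection type methods keeps its convergence properties when the normal cone gives way to a general $B$. He also observed that the earlier proofs do not carry over, because the variational characterization of a projection fails for resolvents. Other methods have been extended in the same spirit, each by its own argument. The extragradient and optimistic methods have the splitting versions [16] and [10]. Optimal gradient methods have the proximal versions [6,17]. This raises the question of whether such an extension always exists, or whether $B$ can force a slower rate.

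This paper answers the question for linear rates, on every class of operators with the closure properties (A1)–(A4) of Section 2.

- Every stationary method for (2) yields a splitting method for (1) whose rate is arbitrarily close to the original one. It makes the same number of parallel evaluations of $F$ per iteration and one resolvent evaluation (Theorem 2.1).
- In infinite dimension, the optimal rate per round of parallel evaluations is the same for (1) and (2). The optimum is over all deterministic algorithms, including those with line searches and adaptive coefficients such as the one in [2] (Theorem 2.4).
- For merely monotone problems, residual bounds transfer with a logarithmic loss in the number of rounds (Corollary 2.6).

The closest earlier result that we know is due to Li, Lestas and Nagahara [9]. They treat gradients of smooth strongly convex functions, and construct projected versions of methods whose rates are certified by a suitable quadratic Lyapunov function. Bok and Altschuler [1] give a common derivation of composite versions of several optimized gradient methods from the structure of their proofs. Here $F$ need not be a gradient, $B$ need not be a subdifferential, and nothing is assumed about how the rate for (2) is proved. In particular, the results cover the strongly monotone Lipschitz operators. For this class the defining two-point inequalities are not interpolation conditions [14], and to our knowledge the optimal rate is unknown.

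Several tools are borrowed. The use of Gram matrices comes from performance estimation [4]. Quadratic constraints on whole trajectories, and their derivation by separation, come from robust control [11,8]. The factorization of such a constraint through a quadratic game follows Seiler [15], and the resisting oracle is from [12]. The new step is to show that closure under compression gives a constraint that is concave in the values of $F$, and that this concavity allows one resolvent to be inserted at no cost in the rate.

The results have three limitations. First, $F$ must be defined on all of $H$. Second, the coefficients depend on the class and in general come from a separation argument, and the memory may grow as $r\downarrow q$. Third, for methods that are not stationary in the sense of (3) below, we preserve the rate per round but not the rate per individual evaluation.

NOTATION. Real matrices act on tuples of vectors of $H$ by linear combination, and $F$ acts on tuples entrywise. The vector $\mathbf 1\in R^m$ has all entries equal to 1. A real quadratic form is applied to tuples by replacing products with inner products. Identities and inequalities between real quadratic forms then hold in $H$, as one sees by expanding in an orthonormal basis. The symbol $|\cdot|$ denotes the Euclidean norm.

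## 2 Method and its convergence

In this section we state the method, transfer the rates of stationary methods to it, and then treat arbitrary deterministic algorithms.

Fix $0<\lambda\le L$. A class $\mathcal F$ of maps of real Hilbert spaces into themselves is *admissible* if the following hold.

(A1) Every member is monotone and $L$-Lipschitz, and $\lambda I$ is a member on every Hilbert space.

(A2) If $F$ is a member on $H$ and $V:H'\to H$ is a linear isometry, then $x\mapsto t^{-1}V^*F(tVx+a)+b$ is a member for all $t>0$, $a\in H$ and $b\in H'$.

(A3) The direct sum $(x,y)\mapsto(F_1(x),F_2(y))$ of two members is a member.

(A4) On a finite-dimensional space, a pointwise limit of a sequence of members is a member.

The map $V^*FV$ is called a *compression* of $F$. The monotone $L$-Lipschitz operators form an admissible class. It stays admissible, for a suitable $\lambda$, if one also requires its members to be $\mu$-strongly monotone, gradients, $n$-cyclically monotone, cocoercive with a fixed constant, or affine.

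A *stationary method* for (2) with $m$ evaluations is an iteration

$$s_{k+1}=As_k+G\,F(Cs_k),\qquad s_k\in H^n,\quad Cs_k\in H^m, \tag{3}$$

where $A,G,C$ are real matrices and some $u\in R^n$ satisfies $Au=u$ and $Cu=\mathbf 1$. It has *rate* $q\in(0,1)$ on $\mathcal F$ if there is a constant $\Lambda_0$ such that

$$\|s_k-ux^*\|\le \Lambda_0q^k\|s_0-ux^*\| \tag{4}$$

for all $k$, all $F\in\mathcal F$, all zeros $x^*$ of $F$ and all $s_0$. Momentum and optimistic methods have the form (3) with $m=1$.

The splitting method is as follows.

**Algorithm 1**

Step 0. Choose integers $m,d\ge1$, a step size $\alpha>0$, a row vector $Z$, a matrix $Y$ and a vector $p\in R^m$. Choose $x^0\in H$. Set $x_j=\mathbf 1x^0\in H^m$ for all $j\le0$, and $k:=0$.

Step 1. Evaluate $F(x_k)$ and form $h_k=(x_j,F(x_j))_{k-d\le j\le k}$. Compute

$$z_k=Zh_k,\qquad y_k=(I+\alpha B)^{-1}(z_k),\qquad b_k=(z_k-y_k)/\alpha\in B(y_k).$$

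Step 2. Set $x_{k+1}=Yh_k+p\,y_k$ and $k:=k+1$. Return to Step 1.

With $m=1$, $Y=0$ and $p=1$ this includes the forward-backward method and the method of [10]. In general Step 2 corrects the resolvent output, as in [2,16], using the stored values of $F$.

**Theorem 2.1** Let $\mathcal F$ be admissible, and let a stationary method with $m$ evaluations have rate $q$ on $\mathcal F$. Let $q<r<1$, and put

$$\Lambda(r)=\frac{2\sqrt{L/\lambda}}{1-r}.$$

Then Algorithm 1 has parameters, with the same $m$, such that the following hold for every $F\in\mathcal F$, every maximal monotone $B$, every solution $x^*$ of (1), every $x^0$ and every $N\ge1$.

(a) $\|y_{N-1}-x^*\|\le\Lambda(r)\,r^N\|x^0-x^*\|$.

(b) $\|F(y_{N-1})+b_{N-1}\|\le2L\,\Lambda(r)\,r^N\|x^0-x^*\|$.

The constant $\Lambda_0$ does not appear in these bounds. The theorem follows from Lemmas 2.2 and 2.3, which use the following notion.

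A *signal* is a sequence $v=(v_k)_{k\in\mathbb Z}$ with $\|v\|_r^2:=\sum_k r^{-2k}\|v_k\|^2<\infty$. Since $r<1$, a signal may be a nonzero constant for $k<0$. It is *real* if $H=R$. Given a quadratic form $\pi$ on $(R^{2m})^{d+1}$ and a signal $v_k=(x_k,f_k)\in H^m\times H^m$, put

$$\Pi(x,f)=\sum_{k\in\mathbb Z}r^{-2k}\pi(v_{k-d},\dots,v_k).$$

We call $\pi$ an *$r$-certificate* if it has three properties.

(C1) $\Pi(x,F(x))\ge0$ for every $F\in\mathcal F$ with $F(0)=0$ and every signal $x$.

(C2) For some $\epsilon>0$, all real signals satisfy $\Pi(x,\lambda x)\ge\epsilon\|x\|_r^2$ and $\Pi(0,f)\le-\epsilon\|f\|_r^2$.

(C3) For every real signal $g$ there is a real signal $(x,f)$ with $\Pi(x,f)\le0$ and

$$x_k=\mathbf 1\ \ (k\le0),\qquad f_k=0\ \ (k<0),\qquad f_k=\lambda x_k+g_k\ \ (k\ge0).$$

**Lemma 2.2** Under the assumptions of Theorem 2.1, there is an $r$-certificate with the same $m$.

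Proof. Fix $d\ge1$. Let $\mathcal G$ be the closure of the set of Gram matrices of the tuples $(x,F(x))$, where $F\in\mathcal F$, $F(0)=0$ and $x=(x_0,\dots,x_d)\in (H^m)^{d+1}$. By (A2) and (A3), $\mathcal G$ is a convex cone. Put

$$\mathcal K=\mathcal G-\{\operatorname{diag}(0,P):P\succeq0\},$$

where $P$ occupies the block of the values of $F$. On $\mathcal G$, the trace of this block is at most $L^2$ times the trace of the $x$-block. Hence $\mathcal K$ is a closed convex cone.

Let a *run* consist of arbitrary $s_0,f_0,\dots,f_d$ over a Hilbert space, together with $x_k=Cs_k$ and $s_{k+1}=As_k+Gf_k$. We claim that if the Gram matrix of $(x,f)$ lies in $\mathcal K$, then

$$\|f_k\|\le L\|x_k\|\le \Lambda_1q^k\|s_0\|,\qquad \|s_{d+1}\|\le\Lambda_1(d+2)q^{d+1}\|s_0\|, \tag{5}$$

with $\Lambda_1$ independent of $d$.

The first inequality follows from the diagonal entries. Next, there are $F_j\in\mathcal F$ with $F_j(0)=0$ and tuples $x^j$ such that the inner products of $x^j$ with $x^j$ and with $F_j(x^j)$ converge to those of $x$ with $x$ and with $f$. Let $X$ be the span of the entries of $x$, and let $P_X$ be the projection onto $X$. Apply the Gram–Schmidt process to a basis chosen among these entries and to the corresponding entries of $x^j$. For large $j$ this gives isometries $V_j$ on $X$ with $\|V_jx-x^j\|\to0$.

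The compressions $\tilde F_j=V_j^*F_jV_j$ belong to $\mathcal F$, vanish at 0, and satisfy $\tilde F_j(x_k)\to P_Xf_k$. They are all $L$-Lipschitz. By induction on $k$, the iterates of (3) for $\tilde F_j$, started at $P_Xs_0$, therefore converge to $P_Xs_k$. Now (4) gives

$$\|x_k\|=\|CP_Xs_k\|\le\|C\|\Lambda_0q^k\|s_0\|.$$

Finally, (4) for $F=\lambda I$ gives $\|(A+\lambda GC)^k\|\le\Lambda_0q^k$. Solving the recursion

$$s_{k+1}=(A+\lambda GC)s_k+G(f_k-\lambda x_k) \tag{6}$$

gives the last inequality in (5).

Choose $d$ with $\Lambda_1(d+2)q^{d+1}<r^{d+1}$, and put $\Delta=\|s_{d+1}\|^2-r^{2d+2}\|s_0\|^2$. Consider the runs with $\|s_0\|^2+\sum_k\|f_k\|^2=1$. Their pairs $(\operatorname{Gram}(x,f),\Delta)$ form a linear image of the positive semidefinite matrices of trace 1, hence a compact convex set. This set misses $\mathcal K\times[0,\infty)$, because (5) forces $s_0\ne0$ and $\Delta<0$.

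By strict separation, there are a quadratic form $\pi_0$ that is nonnegative on $\mathcal K$, and numbers $\tau\ge0$ and $\delta>0$, such that every run satisfies

$$\pi_0(x,f)+\tau\Delta\le-\delta\Big(\|s_0\|^2+\sum_k\|f_k\|^2\Big).$$

Nonnegativity on $\mathcal K$ gives $\pi_0(x,F(x))\ge0$ and $\pi_0(0,f)\le0$. Put

$$\pi=\pi_0+\epsilon\big((L^2+1)\|x_d\|^2-\|f_d\|^2\big).$$

Then (C1) and (C2) hold. For small $\epsilon>0$, every run still satisfies $\pi+\tau\Delta\le0$.

To prove (C3), set $s_k=u$ for $k\le0$ and $f_k=0$ for $k<0$. Put $x_k=Cs_k$, and continue for $k\ge0$ with $f_k=\lambda x_k+g_k$ and $s_{k+1}=As_k+Gf_k$. By (6), $q<r$ and Young's convolution inequality, $\|s\|_r<\infty$. Every window is a run, so

$$\Pi(x,f)\le-\tau\sum_k r^{-2k}\big(|s_{k+1}|^2-r^{2d+2}|s_{k-d}|^2\big)=0.\qquad\square$$

**Lemma 2.3** If an admissible class has an $r$-certificate, then Algorithm 1 has parameters, with the same $m$ and $d$, for which (a) and (b) of Theorem 2.1 hold.

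Proof. *Factorization.* For a real history $\eta=(v_{-d},\dots,v_{-1})$ and real sequences $(x_k,g_k)_{k\ge0}$ of finite $r$-norm, put

$$\Psi(\eta;x,g)=\sum_{k\ge0}r^{-2k}\pi(v_{k-d},\dots,v_k),\qquad v_k=(x_k,\lambda x_k+g_k)\ \ (k\ge0).$$

By (C2), $\Psi$ is strongly convex in $x$ and strongly concave in $g$. By the Lax–Milgram lemma it has a unique stationary point $(x^\eta,g^\eta)$, which is linear in $\eta$. The value $S(\eta)$ at this point is a quadratic form, and

$$\Psi(\eta;x^\eta,g)\le S(\eta)\le\Psi(\eta;x,g^\eta)\qquad\text{for all }x,g. \tag{7}$$

For a single pair $v=(x,f)\in R^{2m}$, put $\eta^+=(v_{-d+1},\dots,v_{-1},v)$ and

$$D(\eta,v)=\pi(\eta,v)+r^{-2}S(\eta^+).$$

This is the value of $\Psi$ when $v_0=v$ and the later variables are stationary. So the first pair $v_0^\eta$ of the saddle point is stationary for $D(\eta,\cdot)$, with value $S(\eta)$. Hence

$$D(\eta,v)-S(\eta)=D(0,v-v_0^\eta).$$

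By (7) and (C2), $D(0,(x,\lambda x))\ge\epsilon|x|^2$ and $D(0,(0,f))\le-\epsilon|f|^2$. Completing the square in $f$ gives $D(0,(x,f))=|U_1x|^2-|U_2f+U_3x|^2$, with $U_1$ and $U_2$ invertible. Consequently

$$\pi(\eta,v)+r^{-2}S(\eta^+)-S(\eta)=|a(\eta,x)|^2-|c(\eta,x,f)|^2. \tag{8}$$

Here $a$ and $c$ are linear maps into $R^m$. The map $a$ does not depend on $f$ and is invertible in $x$, and $c$ is invertible in $f$.

Let $\bar a(\xi,\varphi)$ and $\bar c(\xi,\varphi)$ be the values of $a$ and $c$ when $v$ and all pairs in $\eta$ equal $(\mathbf 1\xi,\mathbf 1\varphi)$. Consider a signal equal to this pair for all $k<0$. Let $\eta_k$ be its history before time $k$, and let $a_k,c_k$ be the values of $a,c$ at time $k$. Summing (8) with weights $r^{-2k}$ over $k<N$ gives

$$\Pi=\frac{r^2}{1-r^2}\big(|\bar a|^2-|\bar c|^2\big)+\sum_{k=0}^{N-1}r^{-2k}\big(|a_k|^2-|c_k|^2\big)+r^{-2N}R_N. \tag{9}$$

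Here $R_N=\Psi(\eta_N;x',g')-S(\eta_N)$, where $x'_k=x_{N+k}$ and $g'_k=f_{N+k}-\lambda x_{N+k}$. By (7), $R_N\le0$ if $x'=x^{\eta_N}$, and $R_N\ge0$ if $g'=g^{\eta_N}$.

*Three test signals.* First take $(\xi,\varphi)=(1,0)$ and $x_0=\mathbf 1$, so that $a_0=\bar a$. Choose $f_0$ to make $c_0=0$. This fixes $g_0$ and $\eta_1$. Continue with $g'=g^{\eta_1}$, and take the signal provided by (C3). Then (9) with $N=1$ gives

$$0\ge\Pi\ge\frac{|\bar a|^2-r^2|\bar c|^2}{1-r^2}. \tag{10}$$

Next take $(\xi,\varphi)=(0,1)$ and $x_k=0$ for all $k$. Choose $f_0$ and $g'$ in the same way. By (C2), inequality (10) holds again.

Finally take $(\xi,\varphi)=(1,\lambda)$, $N=0$, $x'=x^{\eta_0}$ and $g'=0$. Then $\Pi>0$ by (C2), so

$$|\bar c(1,\lambda)|<|\bar a(1,\lambda)|. \tag{11}$$

Thus the binary form $r^2|\bar c|^2-|\bar a|^2$ has nonnegative diagonal coefficients and is negative at $(1,\lambda)$. Its mixed coefficient must be negative. So there is $w>0$ with

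$$|\bar a|^2\le r^2\big(|\bar c|^2+w\,\xi\varphi\big)\qquad\text{for all }\xi,\varphi. \tag{12}$$

*Choice of the parameters.* The forms $|\bar c|^2$ and $|\bar c|^2+w\xi\varphi$ are distinct and positive semidefinite, and they have the same diagonal. Both diagonal entries are therefore positive. Put

$$\alpha=|\bar c(0,1)|\,/\,|\bar c(1,0)|.$$

After multiplying $\pi$ by a positive constant, we may assume $w=4\alpha$. By the choice of $\alpha$, we can write

$$|\bar c|^2=\sigma_1(\xi-\alpha\varphi)^2+\sigma_2(\xi+\alpha\varphi)^2.$$

Adding $4\alpha\xi\varphi$ replaces $(\sigma_1,\sigma_2)$ by $(\sigma_1-1,\sigma_2+1)$. Hence $\sigma_1\ge1$ and $\sigma_2\ge0$. With

$$\bar e=\big(\sqrt{\sigma_1-1}\,(\xi-\alpha\varphi),\ \sqrt{\sigma_2}\,(\xi+\alpha\varphi)\big),$$

we obtain

$$|\bar c|^2=(\xi-\alpha\varphi)^2+|\bar e|^2,\qquad |\bar a|^2\le r^2\big((\xi+\alpha\varphi)^2+|\bar e|^2\big). \tag{13}$$

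Therefore there are matrices $T_1,T_2$ of norm at most 1 such that, identically in $(\xi,\varphi)$,

$$T_1\bar c=(\xi-\alpha\varphi,\bar e),\qquad rT_2(\xi+\alpha\varphi,\bar e)=\bar a. \tag{14}$$

Indeed, (14) defines contractions on the relevant ranges, and we extend them by zero on the orthogonal complements.

Let $h_k^+$ be $h_k$ without its oldest pair. Define the iteration by

$$(z_k,e_k)=T_1c(h_k),\qquad y_k=(I+\alpha B)^{-1}(z_k),\qquad a(h_k^+,x_{k+1})=rT_2(2y_k-z_k,e_k). \tag{15}$$

Since $a$ is invertible in its last argument, this has the form of Algorithm 1. Moreover, (11) and (13) give $|1-\alpha\lambda|\le r(1+\alpha\lambda)$, that is,

$$\frac{1-r}{1+r}\le\alpha\lambda\le\frac{1+r}{1-r}. \tag{16}$$

*The estimate.* Put $f^*=F(x^*)$ and $z^*=x^*-\alpha f^*$. Then $(I+\alpha B)^{-1}(z^*)=x^*$ and $2x^*-z^*=x^*+\alpha f^*$. By (14), the constant sequence $x_k=\mathbf 1x^*$ satisfies (15).

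Let $a_k,c_k$ now belong to the error sequence $(x_k-\mathbf 1x^*,\,F(x_k)-\mathbf 1f^*)$. The map $2(I+\alpha B)^{-1}-I$ is nonexpansive. Subtracting the constant solution from (15) therefore gives

$$\|z_k-z^*\|\le\|c_k\|,\qquad \|a_{k+1}\|\le r\|c_k\|\qquad(k\ge0). \tag{17}$$

For $k\le0$ the error sequence is constant, with $\xi=x^0-x^*$ and $\varphi=F(x^0)-f^*$. In particular $a_0=\bar a$. Keep this sequence for $k<N$. From time $N$ on, replace it by $x^{\eta_N}$ and the corresponding values of $F(x^*+\cdot)-f^*$. This operator belongs to $\mathcal F$ and vanishes at 0. So the result is a signal with $\Pi\ge0$ and $R_N\le0$.

By (17), the sum in (9) is at most $\|\bar a\|^2-r^{-2(N-1)}\|c_{N-1}\|^2$. Using (12), we conclude that

$$r^{-2(N-1)}\|c_{N-1}\|^2\le\frac{\|\bar a\|^2-r^2\|\bar c\|^2}{1-r^2}\le\frac{4\alpha r^2}{1-r^2}\langle\xi,\varphi\rangle.$$

Together with the monotonicity of $B$, this yields

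$$\|y_{N-1}-x^*\|^2+\alpha^2\|b_{N-1}+f^*\|^2\le\|z_{N-1}-z^*\|^2\le\frac{4\alpha L}{1-r^2}\,r^{2N}\|x^0-x^*\|^2.$$

The upper bound in (16) gives (a). The lower bound gives $\|b_{N-1}+f^*\|\le\lambda\Lambda(r)r^N\|x^0-x^*\|$. Adding $\|F(y_{N-1})-f^*\|\le L\|y_{N-1}-x^*\|$ gives (b). $\square$

We turn to arbitrary algorithms, with $H=\ell^2$ and $x^0=0$. In one *round*, a deterministic algorithm chooses finitely many points, in any way that depends on earlier answers, and receives the values of $F$ there.

Let $E_N$ be the infimum, over algorithms with $N$ rounds, of the worst distance from the output to $x^*$. The worst case is over $F\in\mathcal F$ and zeros $x^*$ with $\|x^*\|\le1$. Define $\hat E_N$ in the same way for (1), allowing one resolvent evaluation after each round and taking the worst case also over $B$. The corresponding quantity for variational inequalities lies between $E_N$ and $\hat E_N$.

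**Theorem 2.4** Let $\mathcal F$ be admissible, and put $q_*=\inf_{N\ge1}E_N^{1/N}$. If $q_*=1$, then $E_N=\hat E_N=1$ for all $N$. If $q_*<1$, the following hold.

(a) For every $r\in(q_*,1)$, Algorithm 1 with suitable parameters and some finite $m$ satisfies the bounds of Theorem 2.1.

(b) For every $N\ge1$,

$$q_*^N\le E_N\le\hat E_N\le\frac{2\sqrt{L/\lambda}}{1-q_*}\,q_*^N.$$

For the proof, define vector spaces of formal expressions. Let $W_0=\{0\}$, and let $W_t$ be spanned by the symbols $F(w)$ with $w\in W_{t-1}$. These spaces increase with $t$. An element $w\in W_N$ describes a method with $N$ rounds and fixed coefficients. Write $w[F]$ for its output.

**Lemma 2.5** Let $F$ be a Lipschitz map on a Hilbert space, all of whose finite-dimensional compressions belong to $\mathcal F$. Let $F(x^*)=0$ and $\|x^*\|=1$. Then $\inf_{w\in W_N}\|w[F]-x^*\|\le E_N$.

Proof. For $t\le N$, let $H_t$ be the closure of $\{w[F]:w\in W_t\}$, and let $H_{N+1}$ be the whole space. Then $F(H_{t-1})\subset H_t$. Let $X_t$ be the span of the component $x_t^*$ of $x^*$ in $H_t\ominus H_{t-1}$. The compression $\tilde F$ of $F$ to $X_1\oplus\dots\oplus X_{N+1}$ vanishes at $x^*$. It maps $X_1\oplus\dots\oplus X_{t-1}$ into $X_1\oplus\dots\oplus X_t$.

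Given an algorithm, we construct an isometry $V$ of this space into $\ell^2$ in stages. Once the queries of round $t$ are known, choose $VX_t$ orthogonal to all queries so far and to the earlier spaces $VX_j$. At the end, choose $VX_{N+1}$ in the same way and also orthogonal to the output. Answer the queries by

$$F_V=V\tilde FV^*+\lambda(I-VV^*).$$

The answers in round $t$ depend only on the restriction of $V$ to $X_1\oplus\dots\oplus X_t$, so the construction is consistent. We have $F_V\in\mathcal F$ and $F_V(Vx^*)=0$. The error of the algorithm is at least $\|x_{N+1}^*\|=\operatorname{dist}(x^*,H_N)$. $\square$

Proof of Theorem 2.4. Clearly $q_*^N\le E_N\le\hat E_N\le1$. This settles the case $q_*=1$. Part (b) follows from (a) by letting $r\downarrow q_*$.

To prove (a), choose $N$ and $\rho$ with $E_N<\rho<r^N$. Consider the functions $\phi(w)=\|w[F]-x^*\|^2$ on $W_N$, where $F\in\mathcal F$ acts on some $R^n$ and $x^*$ is a zero of norm 1. They are convex in $w$ and pointwise bounded. They also form a convex set, as one sees by taking direct sums of rescaled instances. Their pointwise closure $\Phi$ is therefore compact and convex.

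Each $\phi\in\Phi$ is a limit along an ultrafilter of instances $(F_i,x_i^*)$. It is thus the function attached to the induced $L$-Lipschitz operator on the ultraproduct Hilbert space. A finite orthonormal system in that space lifts, by the Gram–Schmidt process, to orthonormal systems in the factors. Each finite-dimensional compression of the induced operator is consequently a locally uniform limit of compressions of the $F_i$, and belongs to $\mathcal F$ by (A4). Lemma 2.5 now gives $\inf_w\phi(w)\le E_N^2$.

The map $(\phi,w)\mapsto\phi(w)$ is continuous and affine on the compact convex set $\Phi$, and convex in $w$. By the minimax theorem [5],

$$\inf_w\max_{\phi\in\Phi}\phi(w)=\max_{\phi\in\Phi}\inf_w\phi(w)\le E_N^2.$$

Fix $w$ with $\max_\phi\phi(w)\le\rho^2$, and put $\Theta(x)=x+w[F(x+\cdot)]$. Then

$$\|\Theta(x)-x^*\|\le\rho\|x-x^*\|$$

for every $F\in\mathcal F$ and every zero $x^*$. To see this, translate, rescale, and compress to the span of the zero and the finitely many values of $F$ that occur.

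It remains to turn $\Theta$ into a stationary method. Use $N$ registers. Register $t$ holds a point $x$ and the values of $F$ from the first $t-1$ rounds of the computation of $\Theta(x)$. In one iteration, every register performs its next round and passes its contents on. The last register passes its output to the first.

This has the form (3), with $u$ equal to 1 on the point entries and 0 on the others. From any initial state, the contents of each register reach the first register within $N$ iterations, with error bounded by a constant times the initial error. From then on this error shrinks by the factor $\rho$ every $N$ iterations, and the intermediate errors are bounded by a constant multiple of it. So the method has rate $\rho^{1/N}<r$, and Theorem 2.1 applies. $\square$

The next result needs no strong monotonicity.

**Corollary 2.6** Let $\mathcal F$ be admissible and let $0<\varepsilon\le\lambda/4$. Suppose that a deterministic algorithm with $N\ge1$ rounds finds $x$ with $\|F(x)\|\le\varepsilon$ for every $F\in\mathcal F$ on $\ell^2$ that has a zero in the unit ball. Then there is a splitting method that, for every $F\in\mathcal F$ and every inclusion (1) with a solution $x^*$, finds $y$ and $b\in B(y)$ with

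$$\|F(y)+b\|\le9\varepsilon\|x^0-x^*\|.$$

It uses

$$n=\Big\lceil2N\log_2\big(8N\sqrt{L/\lambda}\;L/\varepsilon\big)\Big\rceil$$

rounds and $n$ resolvent evaluations.

Proof. The $2\varepsilon$-strongly monotone members of $\mathcal F$ form an admissible class $\mathcal F'$ with $E_N\le1/2$. Apply Theorem 2.4(a) to $\mathcal F'$ with $r=2^{-1/(2N)}$. Since $1-r\ge1/(4N)$, we have $\Lambda(r)r^n\le\varepsilon/L\le1/4$.

Put $\theta=2\varepsilon/\lambda\le1/2$, and define

$$F'=(1-\theta)F+2\varepsilon(\cdot-x^0),\qquad B'=(1-\theta)B.$$

Up to a constant, $F'$ is the compression, by $x\mapsto(\sqrt{1-\theta}\,x,\sqrt\theta\,x)$, of the direct sum of a rescaled $F$ and $\lambda I$. Hence $F'\in\mathcal F'$.

The zero $x'$ of $F'+B'$ is the value at $x^0$ of a resolvent of $F+B$. So $\|x'-x^0\|\le R:=\|x^*-x^0\|$. After $n$ iterations we have $b'\in B'(y)$ with $\|F'(y)+b'\|\le2\varepsilon R$ and $\|y-x^0\|\le5R/4$. For $b=b'/(1-\theta)$ this gives

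$$\|F(y)+b\|\le2\big(2\varepsilon R+\tfrac52\varepsilon R\big)=9\varepsilon R.\qquad\square$$

**Remark** Theorem 2.1 fails if (A2) is required only for surjective $V$. Consider the affine maps whose linear part is symmetric with spectrum in $\{1,3\}$. Two forward steps solve (2) exactly, so the register construction has every rate $q>0$.

On $\ell^2$ with basis $\delta_0,\delta_1,\dots$, let $U$ fix $\delta_0$ and exchange $\delta_{2j-1}$ with $\delta_{2j}$ for $j\ge1$. Put $F(x)=2x-Ux-\delta_0$. Let $B$ be the normal cone of the subspace on which coordinates $2j$ and $2j+1$ agree for all $j\ge0$. At the solution of (1), their common value is a nonzero multiple of $(2-\sqrt3)^j$. From $x^0=0$, any choice of parameters in Algorithm 1 gives a point $y_{N-1}$ supported on the first $2N$ coordinates. Its error is therefore at least $(2-\sqrt3)^N\|x^*\|$.

## 3 Applications

In each example below, an iteration uses one evaluation of $F$ and one resolvent, and $B$ is an arbitrary maximal monotone operator.

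**Example 1** Let $K$ be a compact convex subset of the open right half-plane, symmetric about the real axis and not a point. Consider the maps $F(x)=Mx+b$ for which the complexification of $M$ has numerical range in $K$. They form an admissible class, with $L=2\max_{z\in K}|z|$ and $\lambda=\max(K\cap R)$.

Let $g_K$ be the Green function of the complement of $K$ with pole at infinity, and put $q_K=e^{-g_K(0)}$. We claim that, on $\ell^2$ and for $\|x^0-x^*\|\le1$, the infimum of the worst-case errors of deterministic algorithms for (1) with $N$ evaluations and $N$ resolvents lies between

$$q_K^N\qquad\text{and}\qquad \frac{2\sqrt{L/\lambda}}{1-q_K}\,q_K^N. \tag{18}$$

For the upper bound we use the classical multistep methods for linear systems [13]. Let $\psi(\zeta)=\sum_{j\ge-1}\psi_j\zeta^{-j}$ map $\{|\zeta|>q_K\}$ conformally onto the complement of $K$, with $\psi(1)=0$. Its coefficients are real. Fix $q\in(q_K,1)$. Take a long truncation $\tilde\psi$, and adjust its constant term so that $\tilde\psi(1)=0$. On $|\zeta|\ge q$ it stays at a positive distance from $K$.

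The iteration

$$\sum_j\tilde\psi_jx_{k-j}=F(x_k)$$

is stationary with $m=1$. The generating function of its errors is $(\tilde\psi(\zeta)-M)^{-1}$ applied to a Laurent polynomial that depends linearly on the initial errors. The bound $\|(z-M)^{-1}\|\le1/\operatorname{dist}(z,K)$ and Cauchy's estimate show that the method has rate $q$. Apply Theorem 2.1, and let $q$ and $r$ decrease to $q_K$.

For the lower bound, let $\omega$ be the harmonic measure at 0 of the complement of $K$. Let $M$ be multiplication by $z$ on $L^2(\omega)$, regarded as a real space, and put $F(x)=M(x-1)$. Then $1-w[F]=P(z)$, where $P$ is a polynomial of degree at most $N$ with $P(0)=1$. The function $\log|P|-Ng_K$ is subharmonic and bounded above outside $K$, so

$$\int\log|P|\,d\omega\ge-Ng_K(0).$$

By Jensen's inequality, $\|P\|\ge q_K^N$. Lemma 2.5 completes the proof of (18).

Thus affine variational inequalities and linear complementarity problems of this class can be solved at rates arbitrarily close to the optimal one for linear systems. For $K=[\mu,L']$ this is the Chebyshev factor $(\sqrt{L'}-\sqrt\mu)/(\sqrt{L'}+\sqrt\mu)$. For $K=\mu+i[-\sigma,\sigma]$ it is $\sigma/(\mu+\sqrt{\mu^2+\sigma^2})$. The latter case covers the skew operator of the convex program in [2, Example 1] after $\mu I$ is added.

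**Example 2** Consider the $\mu$-strongly monotone $L$-Lipschitz operators, with $\lambda=L$. If $\mu/L$ is sufficiently small, the bounds of Theorem 2.1 hold with $m=1$, $d=4$ and

$$r=1-0.57\,\mu/L.$$

For comparison, the bound of [7] for variational inequalities has the factor $(1+\mu/L)^{-1/2}\approx1-0.5\,\mu/L$ per evaluation.

To prove this, normalize $L=1$, put $\beta=\frac12\sqrt{10/13}$, and take

$$\pi=\langle f_k,x_k\rangle-\mu\|x_k\|^2+\tfrac1{13}\langle f_k-f_{k-4},x_k-x_{k-4}\rangle+\beta\big(\|x_k-x_{k-1}\|^2-\|f_k-f_{k-1}\|^2\big).$$

Property (C1) is immediate. Property (C2) holds because $\Pi(x,x)\ge(1-\mu)\|x\|_r^2$ and $\Pi(0,f)\le-\beta(r^{-1}-1)^2\|f\|_r^2$.

For (C3), take $x_k=0$ for $k\ge1$, and put $t_k=f_k-f_{k-1}$. Then

$$\Pi\le-\frac{\mu}{1-r^2}+\frac{\beta}{r^2}+\sum_{k=0}^4\big(\gamma_k(r)\,t_k-\beta t_k^2\big),$$

where $\gamma(r)\to\frac1{13}(10,-4,-3,-2,-1)$ as $r\to1$. The sum is at most $|\gamma(r)|^2/(4\beta)$, and $|\gamma(r)|^2\to10/13$. As $\mu\to0$, the resulting bound on $\Pi$ tends to $-1/1.14+\sqrt{10/13}$, which is negative. So Lemma 2.3 applies.

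**Example 3** Let $F=\nabla f$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $\mu<L$. The triple momentum method [18] is stationary with $m=1$ and has rate $1-\sqrt{\mu/L}$, which is optimal for (2) by [3]. A proximal version for $B=\partial g$ is given in [17]. Theorem 2.1 gives every rate $r\in(1-\sqrt{\mu/L},1)$ for all maximal monotone $B$, with $\Lambda(r)=2/(1-r)$.
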